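\documentclass[english,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem*{thmA}{Theorem A}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ut}{{\underline t}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[Large-domain limit for CBO]{On the large-domain limit for the consensus-based optimization: from the Gibbs mean to the Gibbs median}
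\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the point that consensus-based optimization (CBO) with anisotropic noise returns, at fixed parameters, when the swarm is initially spread over a domain of size $L\to\infty$. In dimension one and for symmetric initial data, the consensus point first rests at the mean of the Gibbs measure $e^{-\alpha\TE}dx$. It then runs through the $L^p$-means of this measure, with $p$ decreasing from $2$ to $1$ on an explicit schedule, and it stops at the median. In higher dimensions each coordinate of the final point is a conditional quantile of the Gibbs measure. We prove this for separable costs at every $\alpha$, and for costs with a unique nondegenerate minimizer at every $\alpha$ above a threshold independent of $L$. The noise may be arbitrarily strong. The convergence is uniform in time, and it holds for the particle system once $N\geq L^d(\log L)^\gamma$, where the exponent $d$ is optimal.
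\end{abstract}
\maketitle
{\small {\bf Keywords:} Consensus-based optimization, mean-field limit, diffuse initial data, Gibbs measure, median, change of measure.}

\section{Introduction}
Consensus-based optimization (CBO) searches for a global minimizer of a cost function $\TE:\RR^d\to\RR$ using only its values. It was introduced in \cite{PTTM,CCTT}. In the anisotropic version of \cite{CJLZ}, $N$ particles follow
\begin{equation}\label{particle}
dX^i_t=-\lambda\big(X^i_t-X_\alpha(\mu^N_t)\big)dt+\sigma D\big(X^i_t-X_\alpha(\mu_t^N)\big)dB^i_t,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t}.
\end{equation}
Here $\lambda,\sigma,\alpha>0$, $D(x)=\diag(x_1,\dots,x_d)$, the $B^i$ are independent Brownian motions, and the consensus point is
\[
X_\alpha(\mu)=\frac{\la x\omega,\mu\ra}{\la\omega,\mu\ra},\qquad \omega=e^{-\alpha\TE}.
\]
Huang and Qiu \cite{HQ} proved by a compactness argument that, for i.i.d.\ initial positions with a fixed law $\mu_0$, the empirical measure converges on bounded time intervals to the law $\mu_t$ of the process
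\begin{equation}\label{mckean}
d\overline X_t=-\lambda\big(\overline X_t-X_\alpha(\mu_t)\big)dt+\sigma D\big(\overline X_t-X_\alpha(\mu_t)\big)dB_t .
\end{equation}
Their proof combines tightness with the observation that $\omega$ and $x\omega$ are bounded, so that $X_\alpha$ is weakly continuous.

These two functions in fact decay, and $X_\alpha$ does not see the total mass. The consensus point may therefore have a limit even when tightness fails completely. For instance, the infinite measure $e^{d(\lambda+\sigma^2)t}dx$ solves the Fokker--Planck equation of \eqref{mckean}, and its consensus point is the Gibbs mean $\bar x=\int x\omega/\int\omega$. A user who does not know where the minimizer lies is close to this situation, because the swarm is then started on a very large box. This leads to our question: \emph{if $\mu_0$ is the law of $L\xi$ and $L\to\infty$, with $\TE,\alpha,\lambda,\sigma$ fixed, which point does CBO return?}

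In general the answer is not $\bar x$. Set
\begin{equation}\label{abar}
\bar a(\tau)=\min\Big\{1,\ \frac1{\sigma^2}\Big(\frac1\tau-\lambda-\frac{\sigma^2}2\Big)_+\Big\},\qquad \bar a(0)=1 .
\end{equation}
For $d=1$ and symmetric $\xi$, and with no convexity condition on $\TE$, we prove that
\begin{equation}\label{intro1}
\sup_{t\geq0}\Big|X_\alpha(\mu_t)-h\Big(\bar a\Big(\frac t{\log L}\Big)\Big)\Big|\longrightarrow0,\qquad\text{where}\quad h(a)=\argmin_{y\in\RR}\int|x-y|^{1+a}\omega(x)dx .
\end{equation}
Thus the consensus point stays at the Gibbs mean until time $\log L/(\lambda+3\sigma^2/2)$. It reaches the Gibbs \emph{median} at time $\log L/(\lambda+\sigma^2/2)$, and the swarm collapses there.

In dimension $d$, the convergence in \eqref{intro1} holds for a curve $h$ that starts from $h(1)=\bar x$ and whose end point satisfies
\begin{equation}\label{quantile}
\frac{\int_{-\infty}^0\omega(h(0)+y\mathbf e_k)\,dy}{\int_{\RR}\omega(h(0)+y\mathbf e_k)\,dy}=p_k:=\PP(\xi_k>0),\qquad k=1,\dots,d .
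\end{equation}
Each coordinate of the output is thus a quantile of the Gibbs measure conditioned on the other coordinates. These equations contain neither $\lambda$ nor $\sigma$, and they involve the initial law only through the numbers $p_k$. The proof needs the curve $h$ to be stable in a finite-dimensional sense. We verify this in two cases:
\begin{itemize}
\item[(I)] $\TE(x)=\sum_k\TE_k(x_k)$, which includes $d=1$, and $\alpha>0$ is arbitrary;
\item[(II)] $\TE$ has a unique minimizer $x^*$, it is $\mathcal C^2$ near $x^*$ with $A=\nabla^2\TE(x^*)>0$, and $\alpha\geq\alpha_0$. The threshold $\alpha_0$ depends only on $\TE$ and on the law of $\xi$.
\end{itemize}
In case (II) we also obtain the leading term of the bias. With $\Phi$ the standard normal distribution function,
\begin{equation}\label{bias}
h(0)=x^*+\alpha^{-1/2}A^{-1}\big(\sqrt{A_{kk}}\,\Phi^{-1}(p_k)\big)_{k=1}^d+o(\alpha^{-1/2})\qquad\text{as }\alpha\to\infty .
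\end{equation}
The same limit holds for the particle system, uniformly on $[0,\infty)$, with polylogarithmically many particles per unit volume. We do not obtain a rate in $L$, and outside (I) and (II) the stability of $h$ remains a hypothesis.

Earlier results bound the distance from the swarm to $x^*$. The analysis of \cite{CCTT,CJLZ} requires a concentrated initial law. Fornasier, Klock and Riedl \cite{FKR1,FKR2} removed this condition. For the anisotropic model with $2\lambda>\sigma^2$, they show that a prescribed accuracy is reached at some finite time if $\alpha$ exceeds a threshold, which grows with the spread of $\mu_0$. See \cite{BRV} for a recent finite-horizon result on the discrete scheme. The mean-field limit was made quantitative in \cite{GHV}. It was made uniform in time in \cite{GHKV}, for bounded costs and for $\sigma$ exponentially small in $\alpha$.

The work closest to ours in spirit is that of Bianchi, Dragomir and Priser \cite{BDP}, who also fix $\alpha$ and let $t\to\infty$. They clip the consensus point and use a constant additive noise. Gaussian laws are then preserved, the dynamics reduces to an ODE for the mean, and they obtain an $O(\alpha^{-1/2})$ error bound. To our knowledge, the diffuse limit has not been considered before, and no formula such as \eqref{quantile} was known for the output of the unmodified dynamics.

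The mechanism is as follows. The noise multiplies each coordinate of $L\xi$ by a log-normal factor. At time $\tau\log L$ the resulting density looks, on bounded scales, like $|y|^{a-1}$ with $a=\bar a(\tau)$. If this profile is centered at the consensus point $h$, the definition of $X_\alpha$ reads $\int\sgn(y)|y|^a\omega(h+y)dy=0$, which characterizes $h(a)$ in \eqref{intro1}. Two difficulties arise in making this rigorous. The profile remembers the past of the consensus point. Also, the restoring force vanishes as $a\to0$, which is exactly when the output is decided. We handle both by tilting the probability towards the few particles that $\omega$ sees. Under the tilted measure the memory is, to first order, a centered martingale. The tools are classical: time reversal of exponential functionals as in \cite{Duf}, F\"ollmer's drift \cite{Fol}, the Brascamp--Lieb inequality \cite{BL}, and Tikhonov's idea of following a slowly moving equilibrium \cite{Tik}.

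The following hypotheses are always in force. The first is implied by Assumption 1 of \cite{HQ}. The second covers the standard Gaussian law and the uniform law on any box with the origin in its interior.
\begin{assum}\label{asum}
\begin{itemize}
\item[(1)] There are $c,C>0$ such that, for all $x,y\in\RR^d$,
\[|\TE(x)-\TE(y)|\leq C(1+|x|+|y|)|x-y|,\qquad c|x|^2-C\leq\TE(x)\leq C(1+|x|^2).\]
\item[(2)] $\mu_0$ is the law of $L\xi$, where $\EE|\xi|^4<\infty$. The coordinates $\xi_k$ are independent, with bounded densities $\varphi_k$ that are continuous and positive at $0$.
\end{itemize}
\end{assum}
Under these hypotheses \eqref{particle} has a unique global strong solution, and \eqref{mckean} has a unique global strong solution for which $t\mapsto X_\alpha(\mu_t)$ is continuous \cite[Theorems 2.2 and 2.3]{GHV}. The weight $\omega$ is positive and Lipschitz, and
\begin{equation}\label{decay}
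|\omega(x)|+|\nabla\omega(x)|\leq Ce^{-c|x|^2}\quad\text{a.e.}
\end{equation}

Section 2 introduces the tilted measure and proves the estimates that replace tightness. Section 3 identifies the limit of the mean-field consensus point (Theorem \ref{thmmean}). Section 4 treats the particle system (Theorem \ref{thmparticle}). The Appendix verifies stability in cases (I) and (II) and proves \eqref{bias}.

\section{Tightness under a tilted measure}
Put $\ell=\log L$ and $\kappa=\lambda+\sigma^2/2$, and take $L$ large. Products of vectors are componentwise. The constants $c,C$ do not depend on $L$, $N$ or $t$, and they depend on the paths $b$ below only through a bound $R$ for $|b|$. Fix $q\in(1,2]$ such that
\[
4\beta:=\lambda-(q-1)\sigma^2/2>0,
\]
and let $q'$ be the conjugate exponent. Define
\[
G^k_t=e^{-\kappa t+\sigma B^k_t},\qquad S_t=LG_t,\qquad Y_t=S_t\,\xi ,
\]
where $B^k$ is the $k$-th coordinate of $B$. Then $\|G_t^k\|_{L^q}=e^{-4\beta t}$.

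For a bounded progressively measurable process $b$, put
\begin{equation}\label{linear}
H_t[b]=G_t\int_0^tG_s^{-1}b_s\big((\lambda+\sigma^2)ds-\sigma dB_s\big),\qquad X_t[b]=Y_t+H_t[b].
\end{equation}
Both processes solve $dX=-\lambda(X-b)dt+\sigma D(X-b)dB$, starting from $0$ and from $L\xi$ respectively. For deterministic $b$ we write $\nu_t[b]$ for the law of $X_t[b]$. In particular, $\mu_t=\nu_t[b]$ when $b_t=X_\alpha(\mu_t)$.

The map $b\mapsto H[b]$ is linear, and $H_t[x]=x-xG_t$ for a constant $x$. Moreover,
\begin{equation}\label{Hbound}
\Big\|\sup_{t\leq1}|H_t[b]|\Big\|_{L^q}\leq C\Big\|\sup_{t\leq 1}|b_t|\Big\|_{L^q},\qquad
\|H_t[b]\|_{L^q}\leq C\sum_{0\leq j<t}e^{-4\beta(t-j)}\Big\|\sup_{[j,(j+1)\wedge t]}|b|\Big\|_{L^q}.
\end{equation}
The first bound follows from the Burkholder--Davis--Gundy (BDG) inequality on short intervals. For the second, note that the contribution of $[j,j+1]$ to $H_t$ is multiplied by the independent factor $G_t/G_{j+1}$.

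For $s\in(0,\infty)^d$ let $w(s)=\prod_k\min(1,1/s_k)$. Assumption \ref{asum}(2) gives, for every unit cube $I$,
\begin{equation}\label{cube}
\PP(s\xi\in I)\leq Cw(s),\qquad \PP(s\xi\in[-1,1]^d)\geq cw(s).
\end{equation}
This suggests the definitions
\[
z_t=\EE\min(1,1/S^1_t),\qquad d\QQ_t=z_t^{-d}\,w(S_t)\,d\PP,\qquad a_t=\QQ_t(S^1_t>1).
\]
We have $z_t\geq\PP(G^1_t\leq1)/L\geq1/(2L)$, and $c\leq z_s/z_t\leq C$ for $|s-t|\leq1$. Under $\QQ_t$ the variables $\xi,B^1,\dots,B^d$ remain independent, and $\xi$ keeps its law. For $t>0$, the variable $U=\log S_t^1$ has the $\QQ_t$-density
\begin{equation}\label{density}
r_t\exp\Big(\theta_tu-u_+-\frac{u^2}{2\sigma^2t}\Big),\qquad \theta_t=\frac{\ell-\kappa t}{\sigma^2t},
\end{equation}
where $r_t$ is a normalizing constant. We put $\theta_0=\infty$. Finally, define $t_L$ by
\[
\ell-\kappa t_L=-2\sigma\sqrt{t_L\log\ell}.
\]
Then $t_L/\ell\to1/\kappa$ and $\theta_{t_L}\to0$.

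\begin{lem}\label{lema}
\begin{enumerate}
\item Consider a sequence $(L,t)$ along which $L\to\infty$ and $\theta_t\to\theta\in(-\infty,\infty]$. If $\theta\geq1$, then $U\to+\infty$ in $\QQ_t$-probability. If $\theta\leq0$, then $U\to-\infty$. If $0<\theta<1$, then the law of $U$ converges to $\theta(1-\theta)e^{\theta u-u_+}du$. Consequently, $\sup_{t\geq0}|a_t-\bar a(t/\ell)|\to0$.
\item For all $t>0$ we have $|a_t'|\leq C\ell^{-1/2}$. For $t\leq t_L$ we have $a_t\geq\ell^{-3}$ and $|a'_t|\leq\ell^{-1/4}a_t$. For $t\geq t_L$ we have $a_t\leq\ell^{-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) If $\theta<\infty$, then $t\to\infty$, and the exponential in \eqref{density} tends to $e^{\theta u-u_+}$. Apply dominated convergence on a half-line where this limit is integrable, and Fatou's lemma on a half-line where it is not. If $\theta=\infty$, then either $t=0$ and $U=\ell$, or the logarithmic derivative of \eqref{density} is eventually at least $1$ on $(-\infty,\ell/2]$. Hence $\QQ_t(U\leq\ell/4)\leq e^{-\ell/4}$. In every case $a_t\to\min(1,\theta_+)$, whereas $\bar a(t/\ell)=\min(1,(\theta_t)_+)$.

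(2) Let $M(x)=\int_0^\infty e^{-xv-v^2/2}dv$. This function is decreasing. Since $-M'/M$ is the mean of an $\mathcal N(-x,1)$ variable conditioned to be positive, we have $|M'/M|\leq1+x_-$, where $x_-=\max(-x,0)$. With $x=\theta_t\sigma\sqrt t$ and $y=\sigma\sqrt t-x$, we obtain
\[
a_t=\frac{M(y)}{M(x)+M(y)},\qquad |a'_t|\leq Ca_t(1-a_t)(1+x_-+y_-)\frac{\ell+t}{t^{3/2}} .
\]
At most one of $x,y$ is negative, and $M(v)\geq e^{v^2/2}M(0)$ for $v\leq0$. Therefore
\[
a_t\leq e^{-x_-^2/2},\qquad 1-a_t\leq e^{-y_-^2/2}.
\]
For $t\geq\ell/(2\kappa+2\sigma^2)$, these bounds give $|a_t'|\leq C\ell^{-1/2}(1+x_-)a_t\leq C\ell^{-1/2}$. For smaller $t$ we have $y_-\geq\ell/(2\sigma\sqrt t)$. Then $(\ell+t)t^{-3/2}\leq Cy_-^3\ell^{-2}$, and so $|a'_t|\leq C\ell^{-2}a_t$.

The quantity $x$ decreases in $t$ and equals $-2\sqrt{\log\ell}$ at $t_L$. This gives the bound on $a'_t/a_t$ before $t_L$ and the bound on $a_t$ after $t_L$. Lastly, for $t\leq t_L$ we have $M(x)\leq C\ell^2$ and $M(y)\geq c\ell^{-1/2}$, so that $a_t\geq c\ell^{-5/2}$.
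\end{proof}

Now let $b$ be a deterministic measurable path with $|b|\leq R$. We associate with it a center $m$, a lag $e$ and a memory term $\Delta$:
\begin{equation}\label{center}
m_t'=(\lambda+\sigma^2a_t)(b_t-m_t),\quad m_0=0,\qquad e_t=b_t-m_t,\qquad\Delta_t=H_t[b]-m_t .
\end{equation}
Then $|m_t|\leq R$ and $X_t[b]=m_t+Y_t+\Delta_t$. We measure the recent lag by
\[
[e]_t=\sup_{s\leq t}e^{-\beta(t-s)}|e_s| .
\]
The rate $\lambda+\sigma^2a_t$ in \eqref{center} is chosen to produce the cancellation in the second estimate below.

\begin{lem}\label{lemmemory}
For all $t>0$,
\[
\|\Delta_t\|_{L^q(\QQ_t)}\leq C[e]_t,\qquad \EE_{\QQ_t}\big|\EE_{\QQ_t}[\Delta_t\,|\,S_t]\big|\leq C\big(t^{-1/2}+\ell^{-1/2}\big)[e]_t .
\]
\end{lem}
\begin{proof}
The coordinates are independent, so we may take $d=1$. We write $\QQ=\QQ_t$.

$\bullet$ \textit{Step 1: Time reversal.} Let $\widehat B_u=B_t-B_{t-u}$, let $\widehat\cF_u$ be its filtration, and put $\widehat G_u=e^{-\kappa u+\sigma\widehat B_u}$. If $b=x$ on $[s,s']$, then $H_{s'}=x+(H_s-x)G_{s'}/G_s$. Hence
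\[
H_t[b]=-\int_0^tb_{t-u}\,d\widehat G_u
\]
for step functions, and then for all $b$ by $L^2$-continuity. Integration by parts gives
\[
-\int_0^tm_{t-u}\,d\widehat G_u=m_t-\int_0^tm'_{t-u}\widehat G_u\,du.
\]
Since $d\widehat G=-\lambda\widehat G\,du+\sigma\widehat G\,d\widehat B$, it follows from \eqref{center} that
\begin{equation}\label{reversed}
\Delta_t=-\sigma\int_0^te_{t-u}\widehat G_u\big(d\widehat B_u+\sigma a_{t-u}\,du\big).
\end{equation}

$\bullet$ \textit{Step 2: The tilt.} The density of $\QQ$ is proportional to $f(\widehat B_t)$, where $f(y)=\exp(-(\ell-\kappa t+\sigma y)_+)$. We have $f'=-\sigma f\,\mathbf 1_{\{\ell-\kappa t+\sigma y>0\}}$. By Girsanov's theorem, the process
\[
W_u=\widehat B_u+\sigma\int_0^u\hat a_v\,dv,\qquad \text{where }\hat a_u=\QQ(S_t>1\,|\,\widehat\cF_u)\in[0,1],
\]
is a $\QQ$-Brownian motion. Thus $\widehat G_u\leq e^{-\kappa u+\sigma W_u}$, which gives $\|\sup_{[j,(j+1)\wedge t]}\widehat G\|_{L^q(\QQ)}\leq Ce^{-4\beta j}$. Formula \eqref{reversed} becomes
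\begin{equation}\label{Delta}
\Delta_t=-\sigma\int_0^te_{t-u}\widehat G_u\,dW_u+\sigma^2\int_0^te_{t-u}\widehat G_u(\hat a_u-a_{t-u})\,du .
\end{equation}
Because $|e_{t-u}|\leq e^{\beta u}[e]_t$, the BDG inequality on unit intervals proves the first estimate.

$\bullet$ \textit{Step 3: Decorrelation.} Let $\chi$ be measurable with $|\chi|\leq1$. Given $\widehat B_u=x$, the $\QQ$-law of $\widehat B_t$ has a density proportional to $f(y)e^{-(y-x)^2/2(t-u)}$. Since $f$ is log-concave, this law has variance at most $t-u$ by the Brascamp--Lieb inequality \cite{BL}. The $x$-derivative of the conditional mean of $\chi$ equals $\operatorname{Cov}(\chi(y),y)/(t-u)$. It\^o's formula therefore gives
\begin{equation}\label{zeta}
d\,\EE_\QQ[\chi(\widehat B_t)\,|\,\widehat\cF_u]=\zeta_u\,dW_u,\qquad|\zeta_u|\leq(t-u)^{-1/2}.
\end{equation}
Consequently,
\[
\Big|\EE_\QQ\Big[\chi(\widehat B_t)\int_0^te_{t-u}\widehat G_u\,dW_u\Big]\Big|\leq[e]_t\int_0^te^{-3\beta u}(t-u)^{-1/2}du\leq Ct^{-1/2}[e]_t .
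\]
Taking the supremum over $\chi$ bounds the conditional expectation of the first term in \eqref{Delta}.

The martingale $\hat a_u$ is also of the form \eqref{zeta}, and $\hat a_0=a_t$. Hence $\|\hat a_u-a_t\|_{L^{q'}(\QQ)}\leq C\sqrt{u/t}$, by BDG for $u\leq t/2$ and trivially for $u>t/2$. Lemma \ref{lema} gives $|a_t-a_{t-u}|\leq Cu\ell^{-1/2}$. By H\"older's inequality, the second term in \eqref{Delta} has $L^1(\QQ)$-norm at most $C(t^{-1/2}+\ell^{-1/2})[e]_t$.
\end{proof}

In particular, the laws of $H_t[b]$ under $\QQ_t$ are tight, uniformly in $L$, $t$ and $b$. We record two consequences.

\begin{lem}\label{lemtight}
\begin{enumerate}
\item There is $c_*>0$ such that $\la\omega,\nu_t[b]\ra\geq2c_*z_t^d$ and $\EE\,\omega(x+Y_t)\geq2c_*z_t^d$, for all $t\geq 0$, $|b|\leq R$ and $|x|\leq R$.
\item For fixed $t_0$, we have $X_\alpha(\nu_t[b])\to\bar x$ as $L\to\infty$, uniformly in $t\leq t_0$ and $|b|\leq R$.
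\end{enumerate}
\end{lem}
\begin{proof}
For a function $g$, put $\tilde g(s,x)=\EE g(x+s\xi)/w(s)$. Then
\begin{equation}\label{represent}
\la g,\nu_t[b]\ra=z_t^d\,\EE_{\QQ_t}\tilde g(S_t,H_t[b]).
\end{equation}
By \eqref{cube}, $\tilde\omega$ is bounded below by a positive constant when $x$ stays in a compact set. Together with tightness, this proves (1).

For $g=(\omega,x\omega)$, the function $\tilde g$ is bounded by \eqref{decay} and \eqref{cube}. As $\min_ks_k\to\infty$, it converges to $\prod_k\varphi_k(0)\int g$, locally uniformly in $x$. Now (2) follows from tightness and Lemma \ref{lema}(1).
\end{proof}

\section{Identification of the limit consensus point}
For $0\leq a<1$ put
\[
c_k^\pm(a)=\frac{\EE\big[|\xi_k|^{-a};\ \pm\xi_k>0\big]}{\EE|\xi_k|^{-a}},\qquad\text{and}\qquad c^\pm_k(1)=\frac12 .
\]
These functions are positive and continuous on $[0,1]$, since the numerators are equivalent to $\varphi_k(0)/(1-a)$ as $a\to1$. Define measures on $\RR$ by
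\[
K^k_a(dy)=a\,c_k^{\sgn y}(a)|y|^{a-1}dy\quad(a>0),\qquad K_0^k=\delta_0,\qquad J^k_a(dy)=\sgn(y)\,c_k^{\sgn y}(a)|y|^ady .
\]
The limit vector field is
\begin{equation}\label{field}
V_k(a,x)=\frac{\big\la\omega(x+\cdot),\,J^k_a\otimes\bigotimes_{j\neq k}K_a^j\big\ra}{\big\la\omega(x+\cdot),\,\bigotimes_jK^j_a\big\ra},\qquad a\in[0,1],\ x\in\RR^d .
\end{equation}

In this section, a sequence of signed measures on $\RR$ is said to converge if the positive and negative parts converge vaguely and the variations on $[y,y+1]$ are at most $C(1+|y|)$. By \eqref{decay}, the integrals of $\omega(x+\cdot)$ against tensor products of such measures then converge, locally uniformly in $x$. The maps $a\mapsto K^k_a$ and $a\mapsto J^k_a$ are continuous in this sense. Hence $V$ is jointly continuous. It is also locally Lipschitz in $x$, uniformly in $a$.

\begin{definition}\label{defbranch}
A \emph{stable branch} is a continuous curve $h:[0,1]\to\RR^d$ such that
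\begin{itemize}
\item[(i)] $V(a,h(a))=0$ for all $a\in[0,1]$;
\item[(ii)] for some $\delta_0>0$ and some $\mathcal C^1$ family of symmetric positive definite matrices $P(a)$,
\[v\cdot P(a)V(a,h(a)+v)\leq-|v|^2\qquad\text{for all }|v|\leq\delta_0,\ a\in[0,1].\]
\end{itemize}
\end{definition}
Since $V(1,x)=\bar x-x$, a stable branch has $h(1)=\bar x$. The equation $V(0,h(0))=0$ is exactly \eqref{quantile}.

We first study the displacement $X_\alpha-x$ for a swarm that is centered at $x$ and has no memory, namely
\[
F_t(x)=\frac{\EE[Y_t\,\omega(x+Y_t)]}{\EE[\omega(x+Y_t)]} .
\]
The next estimate is relative to $a_t$, so it remains informative when $a_t$ is small.

\begin{lem}\label{lemfrozen}
As $L\to\infty$,
\[
\sup_{t\leq t_L,\ |x|\leq R}\big|a_t^{-1}F_t(x)-V(a_t,x)\big|\to0 .
\]
For $t\geq t_L$ and $|x|\leq R$, we have $|F_t(x)|\leq C\ell^{-2t/t_L}$.
\end{lem}
\begin{proof}
For the first claim it suffices to consider sequences with $t\leq t_L$ and $\theta_t\to\theta\in[0,\infty]$. Then $a_t\to a=\min(\theta,1)$. Let $\rho^k=z_t^{-1}\operatorname{Law}(Y_t^k)$. We will find constants $\gamma_k>0$ such that
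\begin{equation}\label{rho}
\rho^k\to\gamma_kK_a^k,\qquad a_t^{-1}y\,\rho^k\to\gamma_kJ^k_a .
\end{equation}
These constants cancel in $F_t$, so the claim follows from \eqref{rho}.

By \eqref{cube}, $\rho^k$ has bounded mass on unit intervals. For $f\in\mathcal C_c(\RR)$ we have $\la f,\rho^k\ra=\EE_{\QQ_t}\tilde f(S_t^k)$, where $\tilde f(s)=\max(1,s)\EE f(s\xi_k)$. The function $\tilde f$ is bounded. It tends to $f(0)$ as $s\to0$ and to $\varphi_k(0)\int f$ as $s\to\infty$. If $a=1$, Lemma \ref{lema}(1) now gives \eqref{rho} with $\gamma_k=2\varphi_k(0)$. If $a=0$, it gives the first half of \eqref{rho} with $\gamma_k=1$.

Suppose that $0\leq a<1$, so that $t\to\infty$. By \eqref{density}, we have $r_t/a_t\to1-a$, and $\rho^k$ has the density
\[
r_t\,|y|^{\theta_t-1}\,\EE\Big[|\xi_k|^{-\theta_t}\exp\Big(-\frac{\log^2|y/\xi_k|}{2\sigma^2t}\Big);\ y\xi_k>0\Big].
\]
Dominated convergence gives the second half of \eqref{rho} with $\gamma_k=(1-a)\EE|\xi_k|^{-a}$, which equals $1$ at $a=0$. For $a>0$ it also gives the first half.

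For the second claim, let $t\geq t_L$ and $\eps=-\theta_{t_L}\in(0,1)$. We have $z_t\geq\PP(S^1_t\leq1)\geq1/2$, so the denominator of $F_t$ is bounded below by Lemma \ref{lemtight}. For the numerator we use $|y_k|\omega(x+y)\leq C|y_k|^\eps$ and
\[
\EE(S^k_t)^\eps=e^{\sigma^2t(\eps\theta_t+\eps^2/2)}\leq e^{-\sigma^2\eps^2t/2}=\ell^{-2t/t_L}.\qedhere
\]
\end{proof}

Next we show that the memory has no effect to first order.

\begin{proposition}\label{propexp}
For every $\eta>0$ there are $\delta\in(0,1)$, $t_0$ and $L_0$ with the following property. If $L\geq L_0$, $t\geq t_0$, $|b|\leq R$ and $[e]_t\leq\delta$, then
\[
\big|X_\alpha(\nu_t[b])-m_t-F_t(m_t)\big|\leq\eta\big([e]_t+|F_t(m_t)|\big).
\]
\end{proposition}
\begin{proof}
We drop the index $t$ and put
\[
\Gamma(s,v)=\frac{\EE[(s\xi+v)\,\omega(m+s\xi+v)]}{w(s)},\qquad Z(s,v)=\frac{\EE\,\omega(m+s\xi+v)}{w(s)} .
\]
By \eqref{decay} and \eqref{cube}, both functions are Lipschitz in $v$, uniformly in $s$ and in $|m|\leq R$. By \eqref{represent},
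\[
X_\alpha(\nu[b])-m=\frac{\EE_\QQ\Gamma(S,\Delta)}{\EE_\QQ Z(S,\Delta)},\qquad F(m)=\frac{\EE_\QQ\Gamma(S,0)}{\EE_\QQ Z(S,0)} .
\]
The denominators are at least $2c_*$, and they differ by at most $C\delta$ by Lemma \ref{lemmemory}. The quantity to be estimated is therefore at most
\begin{equation}\label{reduction}
C\big|\EE_\QQ[\Gamma(S,\Delta)-\Gamma(S,0)]\big|+C\delta|F(m)| .
\end{equation}

Fix $\varrho\in(0,1)$. There is $\varrho'\in(0,\varrho)$ such that
\begin{equation}\label{mixed}
\min\big\{\QQ(S^1>\varrho),\ \QQ(S^1<\varrho')\big\}\leq\varrho\qquad\text{for all }t\geq0,\ L\geq1/\varrho' .
\end{equation}
Indeed, a sequence of counterexamples with $\varrho'\to0$ would contradict each of the three alternatives in Lemma \ref{lema}(1).

By cutting off and mollifying, write $\omega=\omega_1+\omega_2$ with $\omega_1\in\mathcal C_c^\infty$. We can arrange that $\omega_2$ satisfies \eqref{decay} with constants independent of $\varrho$, and that
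\[
\|\omega_2\|_\infty+\int(1+|x|)\big(|\omega_2|+|\nabla\omega_2|\big)dx\leq\varrho(\varrho')^d .
\]
Split $\Gamma=\Gamma_1+\Gamma_2$ accordingly.

For the rough part, $|\Gamma_2(s,v)-\Gamma_2(s,0)|\leq\Lambda(s)|v|$ with $\Lambda\leq C$. In two cases we can take $\Lambda(s)\leq C\varrho$.
\begin{itemize}
\item If $\min_ks_k\geq\varrho'$, the density of $s\xi$ is at most $C(\varrho')^{-d}w(s)$, and we use the integral bound on $\omega_2$.
\item If $\max_ks_k\leq\varrho$, then $w(s)=1$, and the difference is at most $\big(\|\omega_2\|_\infty+\EE|s\xi|\,\|\nabla\omega_2\|_\infty\big)|v|$.
\end{itemize}
By \eqref{mixed}, the $\QQ$-probability that $S$ is in neither case is at most $d\varrho$. H\"older's inequality and Lemma \ref{lemmemory} give
\[
\big|\EE_\QQ[\Gamma_2(S,\Delta)-\Gamma_2(S,0)]\big|\leq C\varrho^{1/q'}[e]_t .
\]

For the smooth part, the first two $v$-derivatives of $\Gamma_1$ are bounded by some $C_\varrho$. Hence
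\[
|\Gamma_1(s,v)-\Gamma_1(s,0)-\nabla_v\Gamma_1(s,0)v|\leq C_\varrho|v|^q.
\]
We condition the linear term on $S$ and apply both estimates of Lemma \ref{lemmemory}. This gives
\[
\big|\EE_\QQ[\Gamma_1(S,\Delta)-\Gamma_1(S,0)]\big|\leq C_\varrho\big(t^{-1/2}+\ell^{-1/2}+\delta^{q-1}\big)[e]_t .
\]
Insert the two bounds into \eqref{reduction}. Choose first $\varrho$, and then $\delta$, $t_0$ and $L_0$.
\end{proof}

From now on, $h$ is a stable branch and $R=1+\max|h|$. The next statement allows a small defect in the mean-field equation, which we will need for the particle system.

\begin{proposition}\label{proptrack}
Let $b$ be a continuous path on $[0,T]$ such that
\[
|b_t|\leq R,\qquad|b_t-X_\alpha(\nu_t[b])|\leq\iota\qquad\text{for all }t\leq T .
\]
Assume either that $\iota=0$ and $T\leq\infty$, or that $\iota=\ell^{-4}$ and $T\leq\ell^2$. Then $\sup_{t\leq T}|b_t-h(a_t)|\to0$ as $L\to\infty$, uniformly over all such $b$ and $T$. If $T=\infty$ and $L$ is large, then $b_t$ converges as $t\to\infty$.
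\end{proposition}
\begin{proof}
All times below are at most $T$, and all $o(1)$ terms are uniform in $t$ and $b$. Put $v_t=m_t-h(a_t)$. Choose $C_1$ such that $|V(a_t,m_t)|\leq C_1|v_t|$. Choose $C_2$ such that $v\cdot P(a)v\leq1$ implies $|v|\leq C_2-1$. Let $C_3=8C_1C_2$.

The remaining constants are fixed in the following order.
\begin{itemize}
\item $\eta\leq1/8$ is small in terms of $P$ and $C_1$.
\item $\delta$ is given by Proposition \ref{propexp}.
\item $\eps>0$ is arbitrary, subject to $C_2\eps\leq\delta_0$ and $C_3\eps\leq\delta$.
\item $t_0$ is large, and finally $L\to\infty$.
\end{itemize}
Take a $\mathcal C^1$ curve $\tilde h$ with $|\tilde h-h|\leq\eta\eps$, and set
\[
\tilde v_t=m_t-\tilde h(a_t),\qquad\Theta_t=\tilde v_t\cdot P(a_t)\tilde v_t .
\]

$\bullet$ \textit{Step 1: $t\leq t_0$.} By Lemmas \ref{lema} and \ref{lemtight}, we have $a_t\to1$ and $b_t\to\bar x=h(1)$, uniformly on this interval. By \eqref{center}, $e_t\to e^{-(\lambda+\sigma^2)t}\bar x$. So, if $t_0$ and then $L$ are large, the inequalities
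\begin{equation}\label{bootstrap}
\Theta_t<\eps^2,\qquad[e]_t<C_3\eps a_t
\end{equation}
hold at $t=t_0$.

$\bullet$ \textit{Step 2: $t_0\leq t\leq t_L$.} Suppose that \eqref{bootstrap} first fails at a time $t^*\leq t_L$. On $[t_0,t^*]$ we have $|v_t|\leq C_2\eps$ and $[e]_t\leq\delta$. Lemma \ref{lema} gives $\iota\leq a_t/\ell$. By Proposition \ref{propexp} and Lemma \ref{lemfrozen},
\begin{equation}\label{lag}
|e_t-a_tV(a_t,m_t)|\leq a_t\big(\eta(C_3+C_1C_2)\eps+o(1)\big).
\end{equation}
In particular, $|e_t|\leq C_3\eps a_t/2$. By Lemma \ref{lema}(2), $e^{\beta t}a_t$ increases on $[0,t_L]$. Therefore the second inequality in \eqref{bootstrap} still holds at $t^*$.

It follows that $\Theta_{t^*}=\eps^2$. For small $\eta$ this forces $|v_{t^*}|\geq c\eps$, with $c$ depending only on $P$. We now use \eqref{center}, \eqref{lag}, Definition \ref{defbranch}(ii) and $|a'_t|=o(1)a_t$. At $t=t^*$ they give
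\[
\Theta'_t=2(\lambda+\sigma^2a_t)\,\tilde v_t\cdot P(a_t)e_t+o(1)a_t\leq2(\lambda+\sigma^2a_t)\,a_t\big(-|v_t|^2+C\eta\eps^2+o(1)\big),
\]
where $C$ depends only on $P$ and $C_1$. For small $\eta$ and large $L$ the right side is negative, which contradicts the choice of $t^*$. Thus \eqref{bootstrap} holds on $[t_0,t_L]$, and there $|b_t-h(a_t)|\leq(C_2+C_3)\eps$.

$\bullet$ \textit{Step 3: $t\geq t_L$.} Let $u_t=\ell^{-2t/t_L}+\iota$. For large $L$ the function $e^{\beta t}u_t$ increases, and $[e]_{t_L}\leq a_{t_L}\leq u_{t_L}$. As long as $[e]_t\leq\delta$, Proposition \ref{propexp} and Lemma \ref{lemfrozen} give
\[
|e_t|\leq\tfrac12[e]_t+Cu_t,\qquad\text{and hence}\qquad[e]_t\leq Cu_t .
\]
Since $u_t=o(1)$, the level $\delta$ is never reached. Consequently,
\[
\int_{t_L}^T|m'_t|\,dt\leq C\int_{t_L}^Tu_t\,dt\leq C/\ell .
\]
Also $a_t\leq\ell^{-2}$ in this range. Hence $|b_t-h(a_t)|\leq C_2\eps+o(1)$ for $t\geq t_L$. Since $\eps$ was arbitrary, the first assertion follows. If $T=\infty$, then $m_t$ converges and $e_t\to0$, which gives the second.
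\end{proof}

\begin{thm}\label{thmmean}
Let Assumption \ref{asum} hold, and let $\lambda,\sigma,\alpha>0$. Suppose that a stable branch $h$ exists, as it does in cases {\rm(I)} and {\rm(II)} by Theorem A of the Appendix. Then the solution of \eqref{mckean} satisfies
\[
\lim_{L\to\infty}\ \sup_{t\geq0}\Big|X_\alpha(\mu_t)-h\Big(\bar a\Big(\frac t{\log L}\Big)\Big)\Big|=0 .
\]
For every large $L$ there is a point $x^L_\infty$ such that $\mu_t\to\delta_{x_\infty^L}$ in the $q$-Wasserstein distance as $t\to\infty$. As $L\to\infty$, the points $x_\infty^L$ converge to $h(0)$, which solves \eqref{quantile}.
\end{thm}
\begin{proof}
Let $b_t=X_\alpha(\mu_t)$. By Lemma \ref{lemtight}(2), $|b_0|<R$ for large $L$. Apply Proposition \ref{proptrack} with $\iota=0$, up to the first time at which $|b|=R$. Since $|h|\leq R-1$, this time is infinite for large $L$. By Lemma \ref{lema}(1) and the uniform continuity of $h$, we may replace $a_t$ by $\bar a(t/\ell)$. This proves the first assertion.

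The limit $x=x^L_\infty$ of $b_t$ exists by Proposition \ref{proptrack}, and it tends to $h(0)$ by the first assertion. Finally,
\[
X_t[b]-x=Y_t-xG_t+H_t[b-x],
\]
and the right side tends to $0$ in $L^q$ as $t\to\infty$ by \eqref{Hbound}.
\end{proof}

\section{Large-domain limit for the particle system}
We now let $N$ and $L$ grow together. A direct Gronwall argument is not useful here, because the denominator of $X_\alpha$ is initially of order $L^{-d}$ and the time horizon is infinite. Instead, we show that the realized consensus path satisfies the hypothesis of Proposition \ref{proptrack} with high probability.

Put
\[
g=(\omega,x\omega),\qquad q_0=\frac{1+q}2,\qquad\Psi(x)=\prod_k(1+x_k^2)^{1/2},\qquad\psi=\Psi^{-q_0}.
\]
In the next lemma, $(\cF_t)$ is any filtration for which $B$ is a Brownian motion and $\xi$ is $\cF_0$-measurable. In particular, $b$ may depend on $\xi$ and on the other particles.

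\begin{lem}\label{lemweighted}
Let $b,\bar b$ be progressively measurable and bounded by $R+1$, and let $\delta\in(0,1]$. For $t\geq0$ and $I=[t,t+1]$,
\begin{align}
\EE\,\psi(X_t[b])&\leq Cz_t^d,\label{w1}\\
\EE\sup_{s\in I}\big|g(X_s[b])-g(X_s[\bar b])\big|&\leq Cz_t^d\,\delta^{q-q_0}\qquad\text{if }|b-\bar b|\leq\delta,\label{w2}\\
\EE\sup_{s,s'\in I,\ |s-s'|\leq\delta}\big|g(X_s[b])-g(X_{s'}[b])\big|&\leq Cz_t^d\,\delta^{1/4}.\label{w3}
\end{align}
\end{lem}
\begin{proof}
We first prove that
\begin{equation}\label{w0}
\EE\sup_{s\in I}\psi(Y_s)\Psi(H_s[b])^q\leq Cz_t^d .
\end{equation}
The logarithm of this process is an It\^o process with bounded coefficients. It is therefore enough to bound the expectation at $s=t$.

Since $q_0>1$, \eqref{cube} gives $\EE\psi(Y_t)\leq Cz_t^d$. Let $\widetilde\QQ$ have density $\psi(Y_t)/\EE\psi(Y_t)$. Its density process is proportional to $\prod_ku(t-s,Y_s^k)$, where
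\[
u(s,y)=\EE\big(1+(yG^1_s)^2\big)^{-q_0/2},\qquad 0\leq-y\,\partial_yu/u\leq q_0 .
\]
By Girsanov's theorem, under $\widetilde\QQ$ each coordinate of $H=H[b]$ solves its original equation with $\lambda$ replaced by a process with values in $[\lambda,\lambda+q_0\sigma^2]$. The drift of $(1+(H^k)^2)^{q/2}$ is then at most $C-\beta(1+(H^k)^2)^{q/2}$.

For $\mathcal J\subset\{1,\dots,d\}$, let $f_{\mathcal J}(s)=\EE_{\widetilde\QQ}\prod_{k\in\mathcal J}(1+(H_s^k)^2)^{q/2}$. The coordinates are driven by independent Brownian motions, so for nonempty $\mathcal J$,
\[
f_{\mathcal J}'\leq-\beta f_{\mathcal J}+C\sum_{k\in\mathcal J}f_{\mathcal J\setminus\{k\}},\qquad f_{\mathcal J}(0)=1,\qquad f_\emptyset=1 .
\]
By induction on $|\mathcal J|$, all these functions are bounded by a constant. This proves \eqref{w0}.

The inequality $\psi(y+x)\leq C\psi(y)\Psi(x)^{q_0}$ and \eqref{w0} give \eqref{w1}.

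Next, $|g(x)-g(x')|\leq C(\psi(x)+\psi(x'))|x-x'|^{q-q_0}$. By the linearity of $H$, the difference in \eqref{w2} is at most
\[
C\delta^{q-q_0}\,\psi(Y_s)\big(\Psi(H_s[b])^{q_0}+\Psi(H_s[\bar b])^{q_0}\big)\Psi\big(H_s[(b-\bar b)/\delta]\big)^{q-q_0}.
\]
Young's inequality and \eqref{w0} give \eqref{w2}.

For \eqref{w3}, note that the process $\operatorname{arsinh}X[b]$, taken componentwise, has bounded coefficients. Let $\Xi_0$ be its oscillation on $I$, and let $\Xi_1$ be its $1/4$-H\"older seminorm on $I$. Conditionally on $\cF_t$, all exponential moments of $\Xi_0$ are bounded by constants. By Kolmogorov's criterion, so are all moments of $\Xi_1$. Moreover, $|\nabla(g\circ\sinh)|\leq C\psi\circ\sinh$, and $\log\psi\circ\sinh$ is Lipschitz. Thus the supremum in \eqref{w3} is at most $C\psi(X_t[b])e^{C\Xi_0}\Xi_1\delta^{1/4}$. We conclude by conditioning on $\cF_t$ and using \eqref{w1}.
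\end{proof}

\begin{thm}\label{thmparticle}
Assume the hypotheses of Theorem \ref{thmmean}. There is $\gamma>0$, depending only on $\lambda/\sigma^2$, with the following property. Let \eqref{particle} start from $\mu_0^{\otimes N}$, and let $L\to\infty$ with $N\geq L^d(\log L)^\gamma$. Then
\[
\sup_{t\geq0}\Big|X_\alpha(\mu^N_t)-h\Big(\bar a\Big(\frac t{\log L}\Big)\Big)\Big|\longrightarrow0\quad\text{in probability.}
\]
With probability tending to one, all the particles converge to a common point as $t\to\infty$. This point converges to $h(0)$ in probability.
\end{thm}
\begin{proof}
We write w.h.p.\ for ``with probability tending to one''. Without trying to optimize, set
\[
\gamma=48+\frac{224}{q-1},\qquad\delta=\frac1{\lceil\ell^{\gamma/4}\rceil},\qquad\delta_1=\ell^3\delta^{1/4},\qquad T=\frac\ell\beta .
\]
Then $\delta_1^{q-q_0}\leq\ell^{-7}$, and $T-t_L\to\infty$. Let $\ut=\delta\lfloor t/\delta\rfloor$ and $b^N_t=X_\alpha(\mu_t^N)$. Let $X^i[b]$ be the process \eqref{linear} built from the initial position and the noise of particle $i$, and let $\mu^N_t[b]$ be the empirical measure of these processes. We will use the identity
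\begin{equation}\label{ratio}
X_\alpha(\mu)-X_\alpha(\mu')=\frac{\la(x-X_\alpha(\mu'))\omega,\ \mu-\mu'\ra}{\la\omega,\mu\ra}.
\end{equation}

$\bullet$ \textit{Step 1: A law of large numbers over a net of paths.} Let $\mathcal N$ be the set of paths on $[0,T]$ that are constant on each interval $[j\delta,(j+1)\delta)$, take values in $\delta\mathbb Z^d$, and are bounded by $R+1$. Then
\[
\log|\mathcal N|\leq C\ell\delta^{-1}\log(1/\delta)=o(\delta^{-2}).
\]
For $f\in\mathcal N$, the variables $g(X^i_t[f])$ are i.i.d.\ and bounded. By \eqref{w1}, their second moment is at most $Cz_t^d$. Bernstein's inequality and $z_t\geq1/(2L)$ give
\[
\PP\big(|\la g,\mu^N_t[f]-\nu_t[f]\ra|>\delta z_t^d\big)\leq Ce^{-c\delta^2Nz_t^d}\leq Ce^{-c\delta^{-2}} .
\]
By a union bound, w.h.p.,
\begin{equation}\label{net}
|\la g,\mu^N_\ut[f]-\nu_\ut[f]\ra|\leq\delta z_\ut^d\qquad\text{for all }f\in\mathcal N\text{ and }t\leq T .
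\end{equation}

$\bullet$ \textit{Step 2: The interval $[0,T]$.} Define
\[
\tau=\inf\{t:\ |b_t^N|\geq R\ \text{ or }\ \la\omega,\mu^N_t\ra\leq c_*z_t^d\},\qquad b_t=b^N_{t\wedge\tau}\mathbf 1_{\{\tau>0\}} .
\]
By \eqref{net} at $t=0$ and Lemma \ref{lemtight}, we have $\tau>0$ w.h.p. Also $\mu_t^N=\mu^N_t[b]$ for $t\leq\tau$.

Average \eqref{w3} over the particles, divide by $z_t^d$, and sum over the $O(\ell)$ unit intervals that cover $[0,T]$. Markov's inequality then shows that, w.h.p.,
\begin{equation}\label{osc}
|\la g,\mu^N_t[b]-\mu^N_\ut[b]\ra|\leq\ell^2\delta^{1/4}z_t^d\qquad\text{for all }t\leq T .
\end{equation}
Let $\bar b_t$ be the rounding of $b_\ut$ to $\delta\mathbb Z^d$. This is an adapted process whose paths lie in $\mathcal N$. By \eqref{ratio} and \eqref{osc}, we have $|b-\bar b|\leq\delta_1$ on $[0,T]$ w.h.p.

Apply \eqref{w2} to $b$ and to the process that equals $\bar b_t$ when $|b_t-\bar b_t|\leq\delta_1$ and equals $b_t$ otherwise. By Markov's inequality and the locality of the integral in \eqref{linear}, we obtain w.h.p.
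\begin{equation}\label{round}
|\la g,\mu^N_t[b]-\mu^N_t[\bar b]\ra|\leq\ell^2\delta_1^{q-q_0}z_t^d\qquad\text{for all }t\leq T .
\end{equation}

By locality again, \eqref{net} may be evaluated at $f=\bar b$. Now regard the realized paths $b$ and $\bar b$ as deterministic. Then \eqref{w2} and \eqref{w3} give $|\la g,\nu_\ut[\bar b]-\nu_t[b]\ra|\leq C\ell^{-7}z_t^d$. Combining this with \eqref{net}--\eqref{round}, we find that, w.h.p.,
\[
|\la g,\mu_t^N-\nu_t[b]\ra|\leq C\ell^{-5}z_t^d\qquad\text{for all }t\leq T\wedge\tau .
\]
On this event, Lemma \ref{lemtight} and \eqref{ratio} give
\[
\la\omega,\mu^N_t\ra>c_*z_t^d,\qquad|b_t-X_\alpha(\nu_t[b])|\leq\ell^{-4}\qquad\text{for all }t\leq T\wedge\tau .
\]
Proposition \ref{proptrack} therefore applies path by path. It shows that $|b_t-h(a_t)|=o(1)$ on $[0,T\wedge\tau]$, and in particular that $|b_t|<R$. Hence $\tau>T$ w.h.p., and the first assertion holds on $[0,T]$.

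The bounded process $b$ converges to $h(0)$ in probability, uniformly on $[t_L,T]$. Moreover, $\|Y_T\|_{L^q}\leq CL^{-3}$. By \eqref{Hbound}, as at the end of the proof of Theorem \ref{thmmean},
\begin{equation}\label{collapsed}
\frac1N\sum_i|X^i_T-h(0)|^q\to0\quad\text{in probability.}
\end{equation}

$\bullet$ \textit{Step 3: The interval $[T,\infty)$.} As in \cite{GHKV}, we compare the weighted mean with the ordinary mean. We use $q$-th moments, which allows any $\sigma$. Put
\[
m^N_t=\frac1N\sum_iX^i_t,\qquad\cV_t=\frac1N\sum_{i,k}\big|(X^i_t-m^N_t)_k\big|^q .
\]
Fix a small $\eps>0$. Let $\tau'$ be the first time after $T$ at which $|m^N-h(0)|\geq\eps$ or $\cV\geq\eps$. Between $T$ and $\tau'$ we have $\la\omega,\mu^N\ra\geq\omega(m^N)-C\cV^{1/q}\geq c$. Since $\omega$ is bounded and Lipschitz,
\begin{equation}\label{gap}
|b^N-m^N|\leq\frac CN\sum_i|X^i-m^N|\,|\omega(X^i)-\omega(m^N)|\leq C\cV .
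\end{equation}

Fix $s=T+j$ with an integer $j\geq0$, and work on $\{\tau'>s\}$. Write $\EE_s=\EE[\,\cdot\,|\cF_s]$, and take all suprema over $[s,(s+1)\wedge\tau']$. Define the finite quantity
\[
I_s=\EE_s\sup\big(|m^N-m^N_s|^q+|b^N-m^N|^q\big).
\]
On this interval,
\begin{equation}\label{restart}
X^i_t-m^N_s=(G^i_t/G^i_s)(X^i_s-m_s^N)+H^i_{s,t}[b^N-m^N_s],
\end{equation}
where $G^i$ and $H^i_{s,\cdot}$ use the noise of particle $i$, and $H^i_{s,\cdot}$ starts from $0$ at time $s$. By \eqref{Hbound},
\[
\EE_s\sup\cV+\frac1N\sum_i\EE_s\sup|X^i-b^N|^q\leq C(\cV_s+I_s).
\]
The mean satisfies
\[
dm^N=\lambda(b^N-m^N)dt+\frac\sigma N\sum_iD(X^i-b^N)dB^i .
\]
By \eqref{gap}, $|b^N-m^N|^q\leq C\eps^{q-1}\cV$. The BDG inequality and $q\leq2$ now yield
\[
I_s\leq C(\eps^{q-1}+N^{1-q})(\cV_s+I_s).
\]
For small $\eps$ and large $N$, we conclude that $I_s\leq C(\eps^{q-1}+N^{1-q})\cV_s$. Minkowski's inequality in \eqref{restart} then gives
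\[
\big(\EE_s[\cV_{s+1};\,\tau'>s+1]\big)^{1/q}\leq e^{-4\beta}\cV_s^{1/q}+CI_s^{1/q}\leq e^{-\beta}\cV_s^{1/q}.
\]
Iterating this inequality and summing over $s=T+j$, we obtain
\[
\EE_T\sum_{j\geq0}\mathbf 1_{\{\tau'>T+j\}}\ \sup_{[T+j,\,(T+j+1)\wedge\tau']}\big(\cV+|m^N-m^N_{T+j}|\big)\leq C\big(\cV_T+\cV_T^{1/q}\big).
\]
By \eqref{collapsed} and Markov's inequality, $\tau'=\infty$ w.h.p. The series is almost surely finite. On $\{\tau'=\infty\}$ it follows that $m_t^N$ converges and $\cV_t\to0$, so all particles have a common limit. On the same event, \eqref{gap} gives $\sup_{t\geq T}|b_t^N-h(0)|\leq C\eps$. Since $\eps$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{remark}
The condition on $N$ is optimal up to the logarithm. If $N/L^d\to n\in(0,\infty)$, the initial positions converge to a homogeneous Poisson process. By \eqref{decay}, $X_\alpha(\mu_0^N)$ converges in law to the weighted mean of that process. This limit is not constant: with positive probability, a large ball contains a single point, close to any prescribed location, while the points outside contribute little. So the first assertion of Theorem \ref{thmparticle} fails already at $t=0$. We do not know whether fewer particles suffice for the assertion about the final point alone.
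\end{remark}

\section*{Appendix}
\begin{thmA}
Let Assumption \ref{asum} hold.
\begin{enumerate}
\item In case {\rm(I)}, the field $V(a,\cdot)$ has exactly one zero $h(a)$, and $h$ is a stable branch. The coordinate $h_k(0)$ is the $p_k$-quantile of the probability measure proportional to $e^{-\alpha\TE_k}dx$. If $\xi_k$ is symmetric, then $h_k(a)$ minimizes $y\mapsto\int|x-y|^{1+a}e^{-\alpha\TE_k(x)}dx$.
\item In case {\rm(II)}, a stable branch exists for all $\alpha\geq\alpha_0$, and it satisfies \eqref{bias}. If $\TE$ is $\mathcal C^3$ near $x^*$, the remainder in \eqref{bias} is $O(1/\alpha)$. In that case $h(0)=x^*+O(1/\alpha)$ if and only if every $p_k$ equals $1/2$.
\end{enumerate}
\end{thmA}
\begin{proof}
(1) The integrals in \eqref{field} factorize, so we may take $d=1$. The numerator is
\[
f_a(y)=c^+(a)\int_y^\infty(x-y)^a\omega(x)dx-c^-(a)\int_{-\infty}^y(y-x)^a\omega(x)dx ,
\]
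and the denominator equals $-f_a'(y)>0$. Thus $V=-f_a/f_a'$ is the Newton field of $f_a$. The function $f_a$ is strictly decreasing and changes sign. Its zero $h(a)$ is therefore unique, and it is continuous in $a$.

The derivative $f_a'$ is locally Lipschitz and locally bounded away from $0$, uniformly in $a$. Hence $V(a,h(a)+v)=-v+O(v^2)$, and we may take $P=2$. The two descriptions of $h$ follow from the equation $f_a(h(a))=0$.

(2) Put
\[
\omega_\alpha(v)=\exp\big(-\alpha(\TE(x^*+\alpha^{-1/2}v)-\TE(x^*))\big),\qquad\omega_\infty(v)=e^{-v\cdot Av/2}.
\]
Let $V^\alpha$ and $V^\infty$ be the fields \eqref{field} built from these weights. Since the measures $K^k_a$ and $J^k_a$ are homogeneous,
\[
V(a,x^*+\alpha^{-1/2}v)=\alpha^{-1/2}V^\alpha(a,v).
\]
Our hypotheses imply that $\TE(x)-\TE(x^*)\geq c|x-x^*|^2$ everywhere and that $|\nabla\TE(x)|\leq C|x-x^*|$ almost everywhere. So $\omega_\alpha$ satisfies \eqref{decay} uniformly in $\alpha$. It also converges to $\omega_\infty$ in $\mathcal C^1$ on compact sets. Hence $V^\alpha(a,\cdot)\to V^\infty(a,\cdot)$ in the Lipschitz norm on compact sets, uniformly in $a$.

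We next study $V^\infty$. Write $K_a=\bigotimes_kK_a^k$. The identity $\omega_\infty(v+y)=\omega_\infty(v)e^{-y\cdot Av}\omega_\infty(y)$ gives
\[
\nabla_vV^\infty(a,v)=-\Sigma(a,v)A .
\]
For $a>0$, the matrix $a\Sigma$ is the covariance of the probability measure proportional to $\omega_\infty(v+y)K_a(dy)$. For $a=0$, the matrix $\Sigma$ is diagonal, with entries $\int ye^{-y(Av)_k}\omega_\infty(y\mathbf e_k)J_0^k(dy)>0$. Thus $\Sigma$ is positive definite. It is jointly continuous, for the same reason as $V$.

For $a>0$, the field $-AV^\infty(a,\cdot)$ is the gradient of the strictly convex coercive function
\[
v\mapsto a^{-1}\log\int e^{-y\cdot Av}\omega_\infty(y)K_a(dy),
\]
so it has a unique zero $h^\infty(a)$. For $a=0$, equation \eqref{quantile} for the weight $\omega_\infty$ reads
\[
\Phi\big((Av)_k/\sqrt{A_{kk}}\big)=p_k,\qquad k=1,\dots,d.
\]
Its unique solution $h^\infty(0)$ is the coefficient of $\alpha^{-1/2}$ in \eqref{bias}. By uniqueness and the implicit function theorem, $h^\infty$ is continuous on $[0,1]$.

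Take a closed ball that contains this curve in its interior. On this ball $-AV^\infty(a,\cdot)$ is strongly monotone, uniformly in $a$. The same is then true of $-AV^\alpha(a,\cdot)$ for all large $\alpha$. By Brouwer's theorem, $V^\alpha(a,\cdot)$ has a zero within distance $C|V^\alpha(a,h^\infty(a))|=o(1)$ of $h^\infty(a)$. This zero is unique in the ball, and hence continuous in $a$. Definition \ref{defbranch}(ii) holds with $P$ equal to a large multiple of $A$. Scaling back gives a stable branch and proves \eqref{bias}.

If $\TE$ is $\mathcal C^3$ near $x^*$, then $|\omega_\alpha(v)-\omega_\infty(v)|\leq C\alpha^{-1/2}|v|^3e^{-c|v|^2}$. The distance above is then $O(\alpha^{-1/2})$, which becomes $O(1/\alpha)$ after scaling back.
\end{proof}

\end{document}
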